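# Ranking Applicants for Stable Two-Sided Market Platforms

Claude

*Autonomous unpublished manuscript*

## Abstract

A two-sided platform shows candidates a ranking of employers, and it shows employers a ranking of their applicants. Existing methods optimize the first ranking and obtain the second by sorting. We ask how applicants must be ranked for the market to be *stable*, meaning that no candidate would get more matches from a different ranking of the employers. We use the model of Su and Joachims, with any non-increasing examination function that drops after the first position. We consider fixed rules that list all applicants and read only the employer's scores. Up to the expected attention that each applicant receives, exactly one such rule guarantees deterministic stable rankings for the candidates: multiply each score by an independent exponential variable, then sort. Under this rule, $\epsilon$-stable rankings can be found in time polynomial in the market size and $1/\epsilon$. Under every other rule, including plain sorting, even stochastic $\epsilon$-stable rankings are PPAD-hard to find for some constant $\epsilon>0$. With $n$ candidates, the guarantee costs a worst-case factor of $(1+o(1))\ln\ln n$ in social welfare for inverse-rank examination, and at most $4$ for DCG examination. If the rule may withhold applications, the inverse-rank loss drops to a constant.

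## 1 Introduction

Platforms for job search and dating direct the attention of both sides of a market through rankings. Su and Joachims [13], and later Su, Bayoumi and Joachims [12], showed that the Probability Ranking Principle [11] fails on the candidate side of such a market, because candidates compete for the attention of employers. They optimize the candidates' rankings jointly. They also observe that the optimum need not be an equilibrium, since social welfare is not a potential function of the game among the candidates [13]. Tomita [14] recently made equilibrium the goal, under the name of mutual optimality, and gave a best-response heuristic that sometimes cycles. All three works keep the principle on the employer side, where applicants are sorted by the employer's preference.

Sorting is optimal for any fixed set of applicants, but it makes competition one-directional. For example, consider two applicants with scores $0.9$ and $0.3$. The stronger one takes attention from the weaker one and loses nothing in return. Across many employers, such influences can be chained into cycles that never settle. Suppose instead that the weaker applicant is listed first with probability $1/4$. Then each applicant costs the other the same number of expected matches, since $0.9\cdot\frac14=0.3\cdot\frac34$. This suggests that stability is decided by the ranking that nobody optimizes.

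We therefore treat the employer-side rule as the object of design, and ask which rules guarantee stability and how many matches they lose. Related questions are well studied in cost sharing and scheduling. The rule that we arrive at is the random order behind the weighted Shapley value [9], whose potential is known [7, 10]. It is also the Rand scheduling policy of Cole et al. [2], which has pure equilibria where Smith's rule does not [3]. Ben-Porat and Tennenholtz [1] use the Shapley value to stabilize competing content providers. The closest converse is due to Gopalakrishnan, Marden and Wierman [6]: only generalized weighted Shapley values guarantee pure equilibria when action sets may be arbitrary families of resource subsets. That theorem does not apply here, because a candidate can only choose a permutation of the employers. It also says nothing about mixed equilibria, which matter for a platform that can randomize its rankings.

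We prove three main results. First, among rules that list all applicants and read only the employer's scores, the exponential rule is essentially the only one that guarantees deterministic stable rankings. Every other rule makes approximate stability PPAD-hard, even with stochastic rankings. In particular, the problem of [14] has no polynomial-time approximation scheme unless PPAD is easy. Second, under inverse-rank examination the worst-case welfare cost of this guarantee is a factor of $(1+o(1))\ln\ln n$. Third, both restrictions on the rule are needed. Withholding applications reduces that cost to a constant, and reading the candidates' preferences allows stability without noise.

## 2 Problem Formulation

We follow [13]. There is a set $\mathcal C$ of $n$ candidates and a set $\mathcal J$ of $m$ employers, with rational preferences $r(c,j)\in[0,1]$ and $r(j,c)\in(0,1]$. We call $r(j,c)$ the *score* of $c$ at $j$, and write $w_c$ for it when $j$ is clear. The scores at each employer are distinct, so no result depends on tie-breaking. The examination function $v:\{1,2,\dots\}\to[0,1]$ is non-increasing, with $v(1)=1>v(2)$. Statements about running time assume that $v$ can be evaluated efficiently.

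Candidate $c$ receives a stochastic ranking, described by a doubly stochastic matrix $P^c$. Employer $j$ gets exposure $\xi_{c,j}=\sum_k P^c_{jk}v(k)$, and $c$ applies to $j$ with probability $P_{c,j}=r(c,j)\xi_{c,j}$. Candidates act independently, and $\mathcal C_j$ is the random set of applicants to $j$.

A *rule* assigns to every finite set of scores a distribution over its orderings. It is fixed in advance and used at every employer. The *attention* of $c$ in an applicant set $S$ is $a_c(S)=\mathbb E[v(\text{rank of }c)]$, and the employer replies to $c$ with probability $w_ca_c(S)$. Two rules are *equivalent* if they give the same attentions. The model of [13] is the case of the sorting rule.

Write $S+c$ for $S\cup\{c\}$ and $S-c$ for $S\setminus\{c\}$. The utility of $c$ is her expected number of matches,
$$U_c=\sum_j g_{c,j}\,\xi_{c,j},\qquad g_{c,j}=r(c,j)\,r(j,c)\,\mathbb E[a_c(\mathcal C_j+c)].\tag{1}$$
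The gains $g_{c,j}$ do not depend on $P^c$, so a best response sorts the employers by gain. The rankings $\{P^c\}$ are *$\epsilon$-stable* if no candidate can raise her utility by more than $\epsilon$ by changing her own ranking. They are *stable* if this holds for $\epsilon=0$. This is stability aggregated over employers, as suggested in [13], and it covers all deviations. The rankings are *deterministic* if every $P^c$ is a permutation matrix. The employers' lists may still be random.

Let $W(S)=\sum_{c\in S}w_ca_c(S)$. The social welfare is
$$\mathbf{SW}=\sum_cU_c=\sum_j\mathbb E[W(\mathcal C_j)].$$
Sorting gives the largest possible value $W^*(S)=\sum_kv(k)w_{(k)}$, where $w_{(k)}$ is the $k$-th largest score in $S$. Our benchmark $\mathbf{OPT}$ is the maximum of $\sum_j\mathbb E[W^*(\mathcal C_j)]$ over all candidate rankings. This is the optimal welfare in [13], with no stability requirement.

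## 3 Stable rankings in two-sided markets

We first analyze one stable rule and then show that there is no other. The *exponential rule* draws independent exponential variables $E_c$ of mean one, and sorts the applicants by $w_cE_c$ in decreasing order. It does not depend on $v$. Define
$$N_S(t)=|\{c\in S:w_cE_c>t\}|,\qquad \varphi(k)=\sum_{i\le k}v(i),\qquad \Phi(S)=\int_0^\infty\mathbb E[\varphi(N_S(t))]\,dt.$$
The next lemma is the weighted Shapley potential [7, 10] in our notation.

**Lemma 1.** *Under the exponential rule, $w_ca_c(S)=\Phi(S)-\Phi(S-c)$ for all $c\in S$. Moreover, reading $0\cdot v(0)$ as $0$,*
$$W(S)=\int_0^\infty\mathbb E\big[N_S(t)\,v(N_S(t))\big]\,dt.\tag{2}$$

*Proof.* We have $\varphi(N_S(t))-\varphi(N_{S-c}(t))=\mathbf 1\{w_cE_c>t\}\,v(1+N_{S-c}(t))$. By independence,
$$\Phi(S)-\Phi(S-c)=\int_0^\infty e^{-t/w_c}\,\mathbb E[v(1+N_{S-c}(t))]\,dt.$$
The density of $w_cE_c$ is $e^{-t/w_c}/w_c$, so the right side is $w_ca_c(S)$. Summing the first identity over $c\in S$ gives $N_S(t)v(N_S(t))$, which proves (2). □

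**Theorem 2.** *Under the exponential rule, every market has deterministic stable rankings. Deterministic $\epsilon$-stable rankings can be computed in time polynomial in the input size and $1/\epsilon$.*

*Proof.* Let $\Psi=\sum_j\mathbb E[\Phi(\mathcal C_j)]$, which lies in $[0,nm]$. By Lemma 1,
$$U_c=\Psi-\sum_j\mathbb E[\Phi(\mathcal C_j-c)].$$
The last sum does not depend on $P^c$, so a change of $P^c$ changes $U_c$ and $\Psi$ equally. Deterministic rankings that maximize $\Psi$ are therefore stable.

For the algorithm, start from any deterministic rankings and repeat:

- Step 1: estimate every $g_{c,j}$ to within $\epsilon/(8m)$.
- Step 2: if sorting by the estimates raises some candidate's estimated utility by more than $\epsilon/2$, update that one candidate. Otherwise stop.

Estimated utilities are accurate to $\epsilon/8$. Each update thus raises $\Psi$ by at least $\epsilon/4$, and the procedure stops with $\epsilon$-stable rankings after at most $4nm/\epsilon$ updates.

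To carry out Step 1, condition on $E_c=-\ln z$, where $z$ is uniform on $(0,1)$. The number of applicants ahead of $c$ is then Poisson binomial with parameters $P_{d,j}z^{w_c/w_d}$, $d\ne c$, and its distribution can be computed by convolution. The conditional attention is a monotone function of $z$ with values in $[0,1]$. A Riemann sum with $M$ points therefore has error at most $1/M$. □

**Instability of all other rules.** Call a rule *balanced* if any two applicants cost each other the same number of expected matches. That is, for all $S$ and all distinct $c,d\in S$,
$$w_c\,[a_c(S-d)-a_c(S)]=w_d\,[a_d(S-c)-a_d(S)].\tag{3}$$
The following lemma uses the standard balanced-contributions argument [7].

**Lemma 3.** *A rule is balanced if and only if it is equivalent to the exponential rule.*

*Proof.* For the exponential rule, both sides of (3) equal $\Phi(S-c)+\Phi(S-d)-\Phi(S)-\Phi(S-c-d)$. Now suppose that two balanced rules $a,a'$ agree on all proper subsets of $S$. By (3), $w_c[a_c(S)-a'_c(S)]$ is the same for every $c\in S$. Both rules distribute total attention $\varphi(|S|)$, so this common value is zero. Induction on $|S|$ completes the proof. □

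Our main theorem says that one violation of (3), however small, destroys stability.

**Theorem 4.** *Fix $v$ and a rule that is not equivalent to the exponential rule. There is a constant $\epsilon>0$, depending on both, such that:*

*(a) some market has no deterministic $\epsilon$-stable rankings;*

*(b) finding stochastic $\epsilon$-stable rankings is PPAD-hard.*

*Both statements hold for markets in which each candidate has positive preference for at most two employers.*

The proof is in the Appendix. An employer at which (3) fails transmits influence more strongly in one direction than in the other. A chain of such employers acts as a one-way amplifier, and we use these chains to wire up an arbitrary circuit. The sorting rule violates (3) already with two applicants, so the theorem applies to the model of [12, 13, 14].

## 4 Social Welfare vs. Stability

A platform that wants the guarantees of Theorem 2 from a rule in our class must use the exponential rule or an equivalent one. We now determine what the noise costs. The first step, an argument in the style of Vetta [15], reduces the question to a single employer.

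**Lemma 5.** *Suppose that $a_c(S)$ never increases when applicants are added, and that $W^*(S)\le\rho\,W(S)$ for all $S$ with $|S|\le n$. Then all stable rankings satisfy $\mathbf{OPT}\le2\rho\,\mathbf{SW}$.*

*Proof.* Let $O_j$ be the applicants to $j$ under optimal rankings, drawn independently of $\mathcal C_j$. Then
$$\frac{W^*(O_j)}{\rho}\le W(O_j\cup\mathcal C_j)\le W(\mathcal C_j)+\sum_{c\in O_j}w_ca_c(\mathcal C_j+c).$$
Take expectations and sum over $j$. The last term becomes the sum over $c$ of the utility that $c$ gets by switching alone to her ranking in the optimum. By stability, this is at most $\mathbf{SW}$. □

Under the exponential rule, added applicants can only lower one's position, so the first hypothesis holds.

**Corollary 6.** *For $v(k)=1/\log_2(1+k)$, all stable rankings under the exponential rule satisfy $\mathbf{OPT}\le4\,\mathbf{SW}$.*

*Proof.* We first check that $\varphi(k)\le2kv(k)$. For $k\le3$ this follows from $v(k)\ge1/2$. For $4\le k\le7$ we have $\varphi(k)\le0.64+k/2\le2k/3\le2kv(k)$. For $k\ge8$ we have $\ln k>2>(2k-2)\ln(1+1/k)$. This rearranges to $(2k-2)v(k-1)\le(2k-1)v(k)$, which is the induction step.

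Equation (2) now gives $W\ge\Phi/2$. Also, $\Phi(S)$ is the expected $v$-weighted sum of the numbers $w_cE_c$ in decreasing order. Ordering them by $w_c$ instead can only lower the sum, so $\Phi\ge W^*$. Apply Lemma 5 with $\rho=2$. □

For inverse-rank examination, the model optimized in [13], the loss is unbounded, and we obtain its leading constant.

**Theorem 7.** *Let $v(k)=1/k$.*

*(a) Under the exponential rule, all $\epsilon$-stable rankings satisfy*
$$\mathbf{OPT}\le\big(\ln(1+\ln n)+4\big)\,\mathbf{SW}+e\,n\epsilon.$$

*(b) Take any rule that guarantees deterministic stable rankings in every market. For each $n\ge16$, there is a market with $n$ candidates in which all rankings satisfy*
$$\mathbf{OPT}\ge(\ln\ln n-\ln\ln\ln n-2)\,\mathbf{SW}.$$

*Proof.* Since $kv(k)=1$ for $k\ge1$, Equation (2) becomes
$$W(S)=\mathbb E\Big[\max_{c\in S}w_cE_c\Big].\tag{4}$$

(a) Put $W_j=\mathbb E[W(\mathcal C_j)]$. Let $M$ be the largest perturbed score in $\mathcal C_j-c$, or $0$ if that set is empty. By (4), $\mathbb E[M]\le W_j$. If $c$ applies to $j$, she is listed first with probability $\mathbb E[e^{-M/w_c}]$, which is at least $e^{-W_j/w_c}$ by Jensen's inequality. With $O_j$ as in Lemma 5, $\epsilon$-stability therefore gives
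$$\sum_j\mathbb E\sum_{c\in O_j}w_ce^{-W_j/w_c}\le\mathbf{SW}+n\epsilon.$$
For every $w>0$ and $k\ge1$,
$$\frac wk\le e\cdot we^{-W_j/w}+\frac{W_j}{k(1+\ln k)}.$$
Indeed, the first term suffices if $W_j/w\le1+\ln k$, and the second suffices otherwise. Apply this to the $k$-th largest score in $O_j$, sum over $k$ and $j$, and take expectations. Since $\sum_{k\le n}1/(k(1+\ln k))\le1+\ln(1+\ln n)$ and $1+e<4$, the claim follows.

(b) By Theorem 4, the rule is equivalent to the exponential rule, so (4) holds. Let $h=\ln\ln n\ge1$. Take one employer, to whom all candidates apply with probability one, with scores $w_k=1/(h+\ln k)$ for $k\le n$. Then
$$\mathbf{OPT}\ge\int_1^n\frac{dx}{x(h+\ln x)}>h-\ln h.$$
For $t\ge1+1/h$, a union bound gives
$$\mathbb P\Big(\max_kw_kE_k>t\Big)\le e^{-ht}\sum_kk^{-t}\le(1+h)e^{-ht}.$$
Integrating yields $\mathbf{SW}\le1+2/h$. Hence $\mathbf{OPT}/\mathbf{SW}>h-\ln h-2$. By continuity, the same holds for nearby rational scores. □

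We close this section by dropping each of the two restrictions on the rule. Both proofs are in the Appendix.

**Relaxation 1: The rule may withhold applications.** A *partial rule* reads only the scores, but it lists a random subset of the applicants. The others get no attention. For a fixed applicant set, withholding never gains a match. Once stability is required, it improves the worst case by an unbounded factor.

**Theorem 8.** *For $v(k)=1/k$, there is a partial rule under which every market has deterministic stable rankings, and all stable rankings satisfy $\mathbf{OPT}\le4800\,\mathbf{SW}$.*

With this constant, the improvement over Theorem 7 is purely asymptotic. It shows that the $\ln\ln n$ loss comes from combining stability with the promise to display every application.

**Relaxation 2: The rule may read the candidates' preferences.** The *product rule* sorts applicants by $r(c,j)r(j,c)$, breaking ties in a fixed order. This score is a common baseline on the candidate side [12]. On the employer side it gives stability, but it can lose far more matches than the exponential rule.

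**Theorem 9.** *Under the product rule, every market has deterministic stable rankings, and they can be found with polynomially many arithmetic operations. For $v(k)=1/k$, there are markets in which all rankings have $\mathbf{OPT}/\mathbf{SW}=\Omega(n/\log n)$.*

## 5 Discussion and Future work

The order in which employers see their applicants determines whether a platform can guarantee stable recommendations. Among rules that list everyone and read only scores, exponential noise is necessary and sufficient, up to equivalence. Its welfare cost is bounded for DCG examination and grows very slowly for inverse-rank examination. These are worst-case results, and we report no experiments. The constant $\epsilon$ in Theorem 4 is small, so the theorem is consistent with the good empirical behavior reported in [14].

Several questions remain. (1) Which rules that read both sides' preferences are stable, and can one of them achieve constant loss for $v(k)=1/k$ without withholding? (2) What is the best constant in Theorem 8, and does a simple rule attain it? (3) How many matches does the exponential rule lose on real preference data?

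## 6 Appendix

This appendix proves Theorems 4, 8 and 9.

### Instability of all other rules (Theorem 4)

We reduce from Pure-Circuit. An instance consists of nodes and gates, and each node is the output of exactly one gate and an input of exactly one gate. A solution assigns each node a value in $\{0,1,\bot\}$ subject to these conditions:

- NOT: if the input is a bit, the output is its negation.
- NOR: if some input is $1$, the output is $0$. If both inputs are $0$, the output is $1$.
- PURIFY: at least one of the two outputs is a bit. If the input is a bit, both outputs equal it.

Finding a solution is PPAD-complete [4, Corollary 2.3].

Define SPLIT like PURIFY, except that both outputs must equal the *negation* of an input bit. Replace each PURIFY gate by a NOT gate into a new node, followed by a SPLIT gate. Solutions of the new instance restrict to solutions of the old one. Draw an arc from each input of a gate to each of its outputs. Every node then has at most two incoming and two outgoing arcs.

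**An asymmetric employer.** By Lemma 3, Equation (3) fails for two scores $x,y$ in some set $B+x+y$, where $x,y\notin B$. Let $B_q$ contain each member of $B$ independently with probability $q$. Put
$$A_x=\mathbb E[a_x(B_q+x)],\qquad L_x=A_x-\mathbb E[a_x(B_q+x+y)],$$
and define $A_y,L_y$ symmetrically. These are polynomials in $q$.

The polynomial $xL_x-yL_y$ is nonzero at $q=1$. At $q=0$, the losses $L_x,L_y$ are nonnegative and sum to $1-v(2)$, so $xL_x+yL_y>0$ there. We can therefore fix a rational $q\in(0,1)$ at which the difference is nonzero and the sum is positive. After swapping $x$ and $y$ if necessary, $xL_x>|yL_y|$. Also $A_x,A_y>0$, since $B_q$ can be empty. Hence
$$F:=\frac{L_x}{yA_xA_y}\quad\text{and}\quad R:=\frac{L_y}{xA_xA_y}\quad\text{satisfy}\quad F>|R|.$$
Fix $\gamma>1$ with $\gamma^2|R|<F$.

**Scores for the gates.** For distinct scores $w,w'$, let $K(w,w')=(1-a_w(\{w,w'\}))/w'$. At least one of $K(w,w')$ and $K(w',w)$ is positive. So any seven scores carry a tournament in which an arc $w'\to w$ implies $K(w,w')>0$. In a tournament, at most three vertices have in-degree below two, and at most three have out-degree below two. Thus there are distinct scores $z,z_1,\dots,z_4$ with
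$$K(z,z_1),\ K(z,z_2),\ K(z_3,z),\ K(z_4,z)>0.$$

**The market.** A *switch* is a candidate $c$ with positive preference for exactly two employers, $\mathrm{in}(c)$ and $\mathrm{out}(c)$. She has a *size* $\theta_c>0$ and a *bias* $b_c$, from which her preferences are defined below. Fix a small $\eta>0$, and then an integer $T\ge1$ with $\eta^2\gamma^T\ge1/\eta$.

Each node $u$ gets a switch, also called $u$, of size $1$. Her in-employer is a *hub* $H_u$, where her score is $z$. Her out-employer is used by nobody else, and her score there is $1$.

Each arc $u\to u'$ gets a *wire* of switches $t_0,\dots,t_{T+1}$:

- The first switch has $\mathrm{in}(t_0)=H_u$, with score $z_3$ or $z_4$. The last has $\mathrm{out}(t_{T+1})=H_{u'}$, with score $z_1$ or $z_2$. Different wires use different scores at a hub.
- For $1\le i\le T+1$, the employer $\mathrm{out}(t_{i-1})=\mathrm{in}(t_i)$ is a new *link*. There $t_{i-1}$ has score $y$ and $t_i$ has score $x$. Each link has its own background candidates, with the scores in $B$. They have preference $q$ for this link and $0$ for all other employers.
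- The sizes are $\theta_{t_i}=\eta^2\gamma^i$ for $i\le T$. If $t_{T+1}$ has score $z_k$ at $H_{u'}$, her size is $\eta/K(z,z_k)$.

All biases are zero, with two exceptions. The output node of a NOR gate has bias $-\eta$. The first switches of the two wires of a SPLIT gate have biases $K(z_3,z)/2$ and $-K(z_4,z)/2$, matching their scores. Scores of candidates who never apply are arbitrary distinct values.

For switches $c\ne d$ who share an employer, define a coefficient $K_{cd}$. At a hub it is $K(w_c,w_d)$. At a link it is $F$ if $c$ has score $x$, and $R$ if $c$ has score $y$. Let $A_{c,j}$ be $A_x$ or $A_y$ at a link, according to the score of $c$, and $1$ elsewhere. Let $\sigma_{c,j}=+1$ for $j=\mathrm{out}(c)$ and $\sigma_{c,j}=-1$ for $j=\mathrm{in}(c)$. Put $\mu=(1+v(2))/2$ and $\delta=(1-v(2))/2>0$. Below, $\sum_{j,d}$ runs over the two employers $j$ of $c$ and the other switches $d$ at $j$.

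For a small rational $\tau>0$, chosen last, the preferences of switch $c$ are
$$r(c,j)=\frac{\tau\theta_c\,\big(1+\tau\lambda_c\mathbf 1\{j=\mathrm{out}(c)\}\big)}{r(j,c)\,A_{c,j}},\qquad \lambda_c=\delta b_c+\mu\sum_{j,d}\sigma_{c,j}K_{cd}\theta_d,$$
rounded to rationals within $\tau^3$. They lie in $(0,1)$ for small $\tau$. Only finitely many local configurations occur. Hence all parameters, and all constants in $O(\cdot)$ below, are independent of the circuit, and the market can be built in polynomial time. Set $\epsilon=\tau^3$.

**Behavior of a switch.** Consider any $\epsilon$-stable rankings. Define the *state* $s_c\in[-1,1]$ as the probability that $c$ ranks $\mathrm{out}(c)$ above $\mathrm{in}(c)$, minus the probability of the reverse. Define the *field*
$$h_c=b_c-\sum_{j,d}\sigma_{c,j}\sigma_{d,j}K_{cd}\,\theta_d\,s_d.$$
We claim that
$$|h_c|-s_ch_c=O(\tau).\tag{5}$$

A background candidate has no competitor at her link with probability bounded away from zero, so her gain there is $\Omega(1)$. By $\epsilon$-stability, she applies with probability $q-O(\tau^3)$. A switch $d$ applies to $j$ with probability $\tau\theta_d\xi_{d,j}/(w_dA_{d,j})+O(\tau^2)$, and two given switches both apply with probability $O(\tau^2)$. Substituting in (1) gives
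$$g_{c,j}=\tau\theta_c\Big(1+\tau\lambda_c\mathbf 1\{j=\mathrm{out}(c)\}-\tau\sum_{d\ne c\text{ at }j}K_{cd}\theta_d\xi_{d,j}+O(\tau^2)\Big).\tag{6}$$

Suppose that $c$ moves her two employers to the top two positions, keeping their relative order. Each exposure weakly rises, from $\xi_{c,j}$ to $\mu+\delta\sigma_{c,j}s_c$. Both gains are $\Theta(\tau)$, so $\epsilon$-stability forces $\xi_{c,j}=\mu+\delta\sigma_{c,j}s_c+O(\tau^2)$. Insert this in (6). By the choice of $\lambda_c$,
$$\Delta_c:=g_{c,\mathrm{out}(c)}-g_{c,\mathrm{in}(c)}=\tau^2\delta\theta_c\,\big(h_c+O(\tau)\big).$$
Let $G$ be the sum of her two gains. Her current utility is at most $\mu G+\delta s_c\Delta_c$, and her best response earns $\mu G+\delta|\Delta_c|$. So $\delta(|\Delta_c|-s_c\Delta_c)\le\tau^3$, which proves (5).

Call $c$ *pure* if $|s_c|\ge1-\sqrt\tau$. By (5), if $|h_c|$ exceeds a positive constant independent of $\tau$, then for small $\tau$ the switch is pure and $s_c$ has the sign of $h_c$.

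**The market solves the circuit.** In this part, the constants in $O(\cdot)$ are also independent of $\eta$ and $T$. We take $\eta$ small enough that each main term dominates, and then take $\tau$ small.

For $1\le i\le T$, the field in a wire is
$$h_{t_i}=F\theta_{t_{i-1}}s_{t_{i-1}}+R\,\theta_{t_{i+1}}s_{t_{i+1}}.$$
Here $\theta_{t_{i+1}}\le\gamma^2\theta_{t_{i-1}}$ and $\gamma^2|R|<F$. So if $t_{i-1}$ is pure, then $t_i$ is pure with the same sign. The same holds for the last switch, since $h_{t_{T+1}}=F\theta_{t_T}s_{t_T}+O(1)$ and $\theta_{t_T}\ge1/\eta$. Thus a wire carries a pure state from its start to its end.

At the start of a wire leaving $u$,
$$h_{t_0}=b_{t_0}-K_{t_0u}\,s_u+O(\eta),\qquad K_{t_0u}>0,\quad |b_{t_0}|\le K_{t_0u}/2.$$
So if $u$ is pure, then $t_0$ is pure with the opposite sign. At a SPLIT gate, the two fields are $K_{t_0u}(\pm\tfrac12-s_u)+O(\eta)$. At least one of its wires is therefore pure, whatever $s_u$ is.

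A node $u'$ with one incoming wire, ending in state $s$, has $h_{u'}=\eta s+O(\eta^2)$. It copies the end of that wire whenever the end is pure. The output of a NOR gate has $h_{u'}=\eta(s+s'-1)+O(\eta^2)$. It is pure and positive if both wire ends are, and it is pure and negative if either end is.

Assign $1$ to pure positive nodes, $0$ to pure negative nodes, and $\bot$ to the rest. The preceding three paragraphs show that all NOT, NOR and SPLIT gates are satisfied. This proves (b).

For (a), apply the construction to a cycle of three NOT gates. Deterministic rankings have $s_c=\pm1$ for every switch. If they were $\epsilon$-stable, they would solve this circuit using bits only, which is impossible. □

### Withholding applications (Theorem 8)

We construct a potential, define attention through its marginal values, and check that a partial rule can deliver this attention. Here $\varphi(k)$ is the $k$-th harmonic number.

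Let $\ell(0)=0$ and $\ell(k)=3+\ln k$ for $k\ge1$, and let $\psi(k)=\sum_{i=1}^k\ell(i)^3/i$. The function $(3+\ln x)^3/x$ decreases on $[1,\infty)$, so $\psi$ is concave. For $k\ge1$ we have $\psi(k)\ge27$, $\psi(k)\ge(\ell(k)^4-81)/4$, and $\psi(k)\le\ell(k)^3\varphi(k)$. Hence $\ell^4/7\le\psi\le\ell^4$.

Let $n_S(s)=|\{c\in S:w_c>s\}|$, and define
$$Y_S(t)=\int_t^\infty\psi(n_S(s))\,ds,\qquad \Gamma(S)=\int_0^\infty\sqrt{Y_S(t)/t}\;dt,\qquad a_c(S)=\frac{\Gamma(S)-\Gamma(S-c)}{400\,w_c}.$$
For each $t$, the function $S\mapsto Y_S(t)$ is monotone and submodular, and so is its square root. Thus $a_c(S)$ is nonnegative and never increases when applicants are added.

Fix $S\ne\emptyset$. Write $Y=Y_S$ and $y(s)=\ell(n_S(s))$, which are both non-increasing. All integrals below run over arguments smaller than $\max_{c\in S}w_c$. Put
$$D_c(t)=Y_S(t)-Y_{S-c}(t)=\int_{s>t}\mathbf 1\{w_c>s\}\,\frac{y(s)^3}{n_S(s)}\,ds.$$
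Since $D/(2\sqrt Y)\le\sqrt Y-\sqrt{Y-D}\le D/\sqrt Y$ for $0\le D\le Y$,
$$\frac12\int\frac{D_c(t)}{\sqrt{tY(t)}}\,dt\le400\,w_ca_c(S)\le\int\frac{D_c(t)}{\sqrt{tY(t)}}\,dt.\tag{7}$$

**Feasibility.** Use the upper bound in (7), together with $1/w_c\le1/s$ for $w_c>s$ and $Y(t)\ge Y(s)$ for $t<s$. This gives
$$400\sum_{c\in S}a_c(S)\le\int\frac{y(s)^3}{s}\int_0^s\frac{dt}{\sqrt{tY(t)}}\,ds\le2\int\frac{y(s)^3}{\sqrt{sY(s)}}\,ds.$$
Consider the interval on which $z<y(s)\le2z$, and let $b$ be its right endpoint. On it, $Y(s)\ge z^4(b-s)/7$. Its contribution to the right side is therefore at most
$$16\sqrt7\,z\int_0^b\frac{ds}{\sqrt{s(b-s)}}=16\sqrt7\,\pi z.$$
Sum over $z=y(0)/2^i$ for $i\ge1$. Since $y(0)=3+\ln|S|\le3\varphi(|S|)$ and $48\sqrt7\,\pi<400$, we get $\sum_{c\in S}a_c(S)\le\varphi(|S|)$. For every $S'\subseteq S$, it follows that
$$\sum_{c\in S'}a_c(S)\le\sum_{c\in S'}a_c(S')\le\varphi(|S'|).$$
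The nonnegative vectors that satisfy these inequalities form a polymatroid. By Edmonds' greedy description [5], each of its vertices assigns $1,\frac12,\dots,\frac1k$ to an ordered subset of $S$ and $0$ to the rest. So $(a_c(S))_{c\in S}$ is a convex combination of the attentions given by ordered subsets. This defines the partial rule.

**Welfare.** Let $Z(t)=\sum_cD_c(t)=\int_{s>t}y(s)^3\,ds$. Then $Y(t)\le y(t)Z(t)$ and $Z(t)\ge t\,y(2t)^3$. Let $I=\int y(t)\,dt$. The lower bound in (7) and Hölder's inequality give
$$400\,W(S)\ge\frac12\int\frac{y(2t)^{3/2}}{y(t)^{1/2}}\,dt\ge\frac12\cdot\frac{(I/2)^{3/2}}{I^{1/2}}\ge\frac I6.$$
Moreover, $I\ge\int\varphi(n_S(t))\,dt=W^*(S)$. The proof of Lemma 5 applies unchanged to partial rules, and with $\rho=2400$ it gives the welfare bound. Finally, $w_ca_c(S)$ is the marginal value of $\Gamma/400$, so deterministic stable rankings exist as in Theorem 2. □

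### The product rule (Theorem 9)

The construction resembles the shortest-first greedy algorithm for scheduling games [8]. Give each employer a queue containing all candidates, in the order of the product rule. Repeatedly choose a pair $(c,j)$ with the largest gain $g_{c,j}$ among the heads of the queues. Place $j$ in the first free position of the ranking of $c$, and remove $c$ from the queue of $j$.

When $c$ heads the queue of $j$, every candidate who outranks her there has already placed $j$. So $g_{c,j}$ is final, and it can be computed from a Poisson binomial distribution. Along a queue, both the product $r(c,j)r(j,c)$ and the expected attention are non-increasing. The chosen gains are therefore non-increasing over the $nm$ steps. Each candidate's ranking is thus sorted by her final gains, which makes it a best response.

For the loss, let $v(k)=1/k$ and $n=2N$ with $N\ge2$, and take one employer. Give $N$ candidates the preferences $(r(c,j),r(j,c))=(1,2/N)$, and give the other $N$ the preferences $(1/N,1)$. The first group always applies and fills the top $N$ positions, while the second sends one application in expectation. Hence
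$$\mathbf{SW}\le\frac{2\varphi(N)}{N}+\frac1{N+1},\qquad \mathbf{OPT}\ge1-\Big(1-\frac1N\Big)^N\ge1-\frac1e.$$
A sufficiently small perturbation makes the scores distinct and preserves the ratio $\Omega(n/\log n)$. □
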